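\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\R}{\mathcal{R}}
\newcommand{\CheckPO}{\textup{\textsc{CheckPO}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\title{Checking Pareto-Optimality in House Markets with Ties:\\
Tight Bounds for Preferences Single-Peaked on a Given Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Diver of \citet{beynier} decides in $O(n)$ time whether an allocation of $n$ houses to $n$ agents is Pareto-optimal, provided that preferences are strict and single-peaked on a known line. Its authors asked whether indifferences can be handled too. We answer this question and determine the complexity of the problem for weak orders single-peaked on any given connected graph $G$. With unit-cost comparison and peak queries, the time complexity is $\Theta(n\,\ell(G))$, where $\ell(G)$ is the largest number of leaves of a spanning tree. The deterministic communication complexity, with public answers, is $\Theta(\log s(G))$, where $s(G)$ is the number of linear orders single-peaked on $G$. One procedure attains both bounds on every graph. On a line or a circle it runs in linear time, with arbitrary ties. For strict preferences and with rank queries, we also obtain linear time when the line or circle is \emph{unknown}.
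\end{abstract}

\section{Introduction}

In a \emph{house market} \citep{shapley}, each of $n$ agents owns one indivisible resource. Before organizing any exchange, one would like to know whether there is anything to gain, that is, whether the current allocation fails to be Pareto-optimal. For unrestricted preferences this can be decided in $O(n^2)$ time by looking for an improving cycle \citep{abraham}.

Structured preferences allow faster tests. For the single-peaked domain \citep{black}, \citet{bade} introduced an allocation mechanism, the Crawler, and extended it to indifferences. \citet{beynier} derived from it the \emph{Diver}, which tests Pareto-optimality in $O(n)$ time with $4n$ bits sent by the agents. They proved that both bounds have the optimal order. Their theorem has three hypotheses: preferences are strict, the resources lie on a line, and this line is known. They left the case of indifferences open.

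We weaken each of these hypotheses. For the first two, we consider weak orders that are single-peaked on a connected graph $G$ \citep{escoffier20}. This covers the line with ties \citep{fitzsimmons}, trees \citep{demange}, circles \citep{peters} and, when $G$ is complete, the unrestricted domain. Let $\ell(G)$ be the largest number of leaves of a spanning tree of $G$, and let $s(G)$ be the number of linear orders single-peaked on $G$. Given $G$, our procedure, the \emph{Cave Diver}, tests Pareto-optimality in $O(n\,\ell(G))$ time with comparison and peak queries, and the agents send $O(\log s(G))$ bits (Theorem~\ref{thm:main}). Both bounds are optimal up to absolute constants \emph{for each graph}, even if preferences are strict (Theorem~\ref{thm:lower}). The time lower bound covers randomized algorithms, and the communication lower bound covers deterministic protocols. On the line, fewer than $4n$ bits suffice with ties, and fewer than $2n$ without (Proposition~\ref{prop:line}).

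For the third hypothesis, one could first compute an axis, but the standard algorithm reads all $n^2$ entries of the profile \citep{escoffier08}. We show that for strict preferences on an unknown line or circle, $O(n)$ time suffices if the rankings can be accessed by position (Theorem~\ref{thm:hidden}). With the graph unknown, $\Omega(n^2)$ queries are needed as soon as this access is withdrawn, arbitrary ties are allowed, or the graph may be a tree with three leaves (Proposition~\ref{prop:limits}).

We build on several earlier ideas. The Cave Diver is a path-based search for strong components \citep{gabow}; our task is to run it without listing the arcs. \citet{kaplan} avoid listing arcs in a related setting, digraphs defined by balls on the real line, in $O(n\log n)$ time. \citet{dey} exploit a small number of leaves when eliciting preferences on trees. Our bit count uses an argument of \citet{cardinal}, in the form given by \citet{haeupler25}. \citet{hoog} applied that argument to graph search, simplifying \citet{haeupler24}. The communication lower bound uses the fooling set of \citet{beynier}. Finally, using one agent's ranking in place of an unknown axis is an idea of \citet{conitzer}, who elicits each further ranking with a linear number of queries. We can afford only a constant number per agent on average.

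Section~\ref{sec:diver} recalls the Diver, Section~\ref{sec:cave} presents the Cave Diver and the lower bounds, and Section~\ref{sec:hidden} treats unknown axes.

\section{Preliminaries}

Let $\R$ be a set of $n\ge3$ resources. We name each agent after the resource she holds in the initial allocation $\pi^0$. Agent $v$ has a weak order $\succsim_v$ on $\R$, with strict part $\succ_v$ and indifference $\sim_v$. An allocation is \emph{Pareto-optimal} if no reallocation makes every agent at least as well off and some agent better off. The problem \CheckPO{} asks whether $\pi^0$ is Pareto-optimal. Logarithms are in base $2$.

\begin{definition}
Let $G$ be a connected graph on $\R$. A weak order $\succsim$ is \emph{single-peaked on $G$} if $\{r' : r'\succsim r\}$ is connected in $G$ for every $r\in\R$.
\end{definition}

For linear orders on a path this is the usual notion. For weak orders it allows ties across the peak, at the peak and on either slope. Put
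\[
W(v)=\{r: r\succsim_v v\},\qquad S(v)=\{r: r\succ_v v\}.
\]
If all preferences are single-peaked on $G$, then
\begin{equation}\label{eq:conn}
\text{every $W(v)$, and every nonempty $S(v)$, is connected in $G$.}
\end{equation}

The \emph{envy digraph} has an arc from $v$ to each element of $W(v)$. The following criterion is standard.

\begin{observation}\label{obs:scc}
The allocation $\pi^0$ is Pareto-optimal if and only if no set $S(v)$ meets the strong component of $v$ in the envy digraph.
\end{observation}

\begin{proof}
A Pareto improvement splits into cycles of the envy digraph, and an agent $v$ who gains receives an element of $S(v)$ on her own cycle. Conversely, if $w\in S(v)$ can reach $v$, then trading along the arc $vw$ and a simple path from $w$ to $v$ is a Pareto improvement.
\end{proof}

If all agents have the same preferences, $\pi^0$ is Pareto-optimal, because reallocation does not change the sum of a common utility function.

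\paragraph{Two parameters.}
We abbreviate $\ell=\ell(G)$ and $s=s(G)$. The pair $(\ell,s)$ is $(2,2^{n-1})$ for a path, $(2,n2^{n-2})$ for a cycle and $(n-1,n!)$ for a complete graph. Always $s\ge2^{n-1}$: build a ranking from the bottom by deleting leaves of a spanning tree, with at least two choices at each of $n-1$ steps.

A nonempty connected set has at most $\ell$ neighbours outside it. Indeed, attach these neighbours as leaves to a spanning tree of the set, and then grow the tree one pendant vertex at a time, which never lowers the number of leaves. In particular, all degrees are at most $\ell$.

\paragraph{Time.}
Each preference is stored as a list from best to worst, with tied resources in arbitrary order. A \emph{comparison query} asks how an agent compares two resources. A \emph{peak query} returns the first entry $top(v)$ of her list. A \emph{rank query} returns the entry at a given position of her list, or the position of a given resource. Queries and operations on $O(\log n)$-bit words take unit time. As for the Diver, single-peakedness is promised and is not verified. Our algorithms use rank queries only in Section~\ref{sec:hidden}.

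\paragraph{Communication.}
Each agent knows only her own preferences. Like \citet{beynier}, we count the bits sent by the agents and do not charge for the center's announcements. Thus all answers are public, and they determine who speaks next and the final output.

\section{The Diver}\label{sec:diver}

The Diver scans the line from left to right and keeps a stack of agents who wish to move further right. An agent who holds her best remaining resource leaves with it. An agent who wants a remaining resource on her left closes a cycle of the envy digraph, and the Diver then stops with a negative answer.

This relies on two facts. First, every cycle through two or more agents is improving. Second, an agent who wants some resource beyond the scanned part also wants the next one. The first fact fails with ties, and the second fails on other graphs.

\begin{example}\label{ex:ties}
The following preferences are single-peaked on the path $1,2,3,4$:
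\begin{align*}
\text{agent }1&:\ 2\succ1\succ3\succ4, & \text{agent }2&:\ 2\sim3\succ1\succ4,\\
\text{agent }3&:\ 4\succ1\sim2\sim3, & \text{agent }4&:\ 4\succ3\succ2\succ1.
\end{align*}
The cycle $2\to3\to2$ benefits nobody, and no swap is a Pareto improvement. Yet the cycle $1\to2\to3\to1$ benefits agent $1$ and harms nobody.
\end{example}

A cycle of indifferent agents must therefore be remembered, since it may turn out to be part of a strong component that contains an improving cycle.

\section{Optimally checking Pareto-optimality on a graph: the Cave Diver}\label{sec:cave}

In this section $G$ is given by adjacency lists. We partition it into paths called \emph{segments}. Each vertex of degree at least $3$ is a segment, and so is each component of what remains. If $G$ is a cycle, we cut it anywhere to get one segment. An inner vertex of a segment has no neighbours in $G$ other than its two neighbours on the segment. We fix a left-to-right orientation of each segment.

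The Cave Diver visits the resources one at a time, keeping the visited set connected. It maintains:
\begin{itemize}
\item the \emph{frontier} $F$, a list of the unvisited neighbours of the visited set, with the most recently inserted first;
\item a stack $D$ of agents who are still diving;
\item a partition of the visited resources into \emph{groups}, each of them \emph{open} or \emph{closed}. The open groups form a stack $B_1,\dots,B_g$, with $B_g$ on top.
\end{itemize}
A resource is open or closed according to its group. The \emph{leader} of a group is its earliest visited member. The sub-procedure $visit(w)$ deletes $w$ from $F$, and then inserts at the front of $F$ each unvisited neighbour of $w$ not already there. It also pushes $w$ on $D$ and pushes $\{w\}$ as a new open group.

At each step the agent on top of $D$ does one of three things. She \emph{dives} if she would accept a frontier resource. Otherwise she \emph{joins} the top two groups if she would accept a resource of a lower open group. Otherwise she \emph{surfaces}. Algorithm~\ref{algo} gives the details.

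\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A connected graph $G$ and a profile satisfying \eqref{eq:conn}}
\KwOut{PO or not PO}
$F\gets[r_0]$, where $r_0$ is an end of a segment; $D\gets$ empty stack\;
\While{$D$ or $F$ is nonempty}{
  \eIf{$D$ is empty}{$visit$(first resource of $F$)\;}{
    $v\gets$ top of $D$\;
    \uIf(\tcc*[f]{dive}){$W(v)\cap F\ne\emptyset$}{
      $visit$(first resource of $F$ that lies in $W(v)$)\;}
    \uElseIf(\tcc*[f]{join}){$W(v)\cap(B_1\cup\dots\cup B_{g-1})\ne\emptyset$}{
      merge $B_g$ into $B_{g-1}$\;}
    \Else(\tcc*[f]{surface}){
      pop $v$ from $D$\;
      \lIf{$v$ is the leader of $B_g$}{pop $B_g$ and close it}}
  }
}
\lIf{some $S(v)$ meets the group of $v$}{\Return not PO}
\Return PO\;
\caption{The Cave Diver}\label{algo}
\end{algorithm}

\begin{example}
In Example~\ref{ex:ties}, start from $r_0=1$. Agents $1$, $2$ and $3$ dive in turn. Agent $4$ surfaces and closes $\{4\}$. Agent $3$ joins twice, forming the group $\{1,2,3\}$, whose members then surface. Since $S(1)=\{2\}$ meets this group, the answer is not PO.
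\end{example}

\begin{theorem}\label{thm:main}
Let $G$ be a given connected graph. For weak orders single-peaked on $G$, and more generally for profiles satisfying \eqref{eq:conn}, the Cave Diver solves \CheckPO{} in $O(n\,\ell(G))$ time using comparison and peak queries. Run as a protocol, it uses at most $2\log s(G)+13n=O(\log s(G))$ bits.
\end{theorem}

The running time rests on two lemmas. The first is a variant of the known fact that graphs with small $\ell$ are subdivisions of small graphs \citep[cf.][]{kleitman}.

\begin{lemma}\label{lem:segments}
There are at most $12\ell$ segments.
\end{lemma}

\begin{proof}
Take a spanning tree $T$ with $\ell$ leaves, and call a vertex \emph{special} if its degree in $T$ is not $2$. There are fewer than $2\ell$ special vertices, and they cut $T$ into fewer than $2\ell$ paths with no special inner vertex. Let $Q$ be the set of vertices within distance $2$ in $T$ of a special vertex. Then $|Q|\le2\ell+4\cdot2\ell$, and $T-Q$ has at most $2\ell$ components.

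We claim that every $u\notin Q$ has degree $2$ in $G$. Otherwise $G$ has an edge $uv$ outside $T$. Let $u,u_1,u_2$ be the first three vertices of the path from $u$ to $v$ in $T$. None of them is special. Consider the spanning tree $T+uv-u_1u_2$. If $v=u_2$, then $u_1$ becomes a leaf and no leaf is lost. If $v\ne u_2$, then $u_1$ and $u_2$ become leaves and only $v$ can cease to be one. Both cases contradict the choice of $T$.

Hence each component of $T-Q$ lies within a segment. Every segment contains such a component or a vertex of $Q$, and the bound follows.
\end{proof}

For $A\subseteq\R$ and $p\in\R$, the \emph{sentinels} of $(A,p)$ are the following elements of $A$, when they exist:
\begin{itemize}
\item the leftmost and the rightmost element of $A$ in each segment;
\item in the segment of $p$, the element of $A$ nearest to $p$ on each side, where $p$ counts as lying on both sides.
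\end{itemize}
By Lemma~\ref{lem:segments} there are $O(\ell)$ sentinels.

\begin{lemma}\label{lem:sentinel}
A connected set $U$ that contains $p$ meets $A$ if and only if it contains a sentinel of $(A,p)$.
\end{lemma}

\begin{proof}
Sentinels belong to $A$, which gives one direction. Conversely, let $x\in U\cap A$, let $P$ be its segment, and let $J$ be the maximal subpath of $P$ with $x\in J\subseteq U$. If $J$ contains an end of $P$, it contains the leftmost or the rightmost element of $A\cap P$. Otherwise $J$ has no neighbour in $U\setminus J$, so $J=U$. Then $J$ contains everything between $p$ and $x$, including the element of $A$ nearest to $p$ on that side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Let $C$ be the set of closed resources. The loop has three invariants.
\begin{enumerate}
\item[(a)] Read from the bottom, $D$ is a path of the envy digraph made of open resources in visiting order. The groups $B_1,\dots,B_g$ are consecutive blocks of the open resources in visiting order. Each lies within a strong component and has its leader in $D$.
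\item[(b)] If $u\in B_j\setminus D$, then $W(u)\subseteq B_j\cup C$.
\item[(c)] No arc leaves $C$.
\end{enumerate}
By (a), the top $v$ of $D$ lies in $B_g$, and every open resource can reach $v$.

A visit clearly preserves the invariants. In a join, $v$ has an arc into some $B_j$ with $j<g$. Moreover $D$ leads from the leader of $B_j$, through the leader of $B_{g-1}$, to $v$. So $B_{g-1}$ and $B_g$ lie in the same strong component, and the invariants are preserved.

Suppose that $v$ surfaces. The connected set $W(v)$ contains the visited resource $v$ and misses $F$, so it contains no unvisited resource. It also misses $B_1,\dots,B_{g-1}$, which gives (b) for $v$. If $v$ is the leader of $B_g$, then no member of $B_g$ remains in $D$. Closing $B_g$ therefore preserves (a) and (b), and by (b) it preserves (c). Since no arc leaves $C$ either before or after this step, $B_g$ is a whole strong component.

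There are at most $n$ visits, $n-1$ joins and $n$ surfacings, so the loop ends. At that point all resources are visited because $G$ is connected, and all are closed by (a). The groups are thus the strong components, and the answer is correct by Observation~\ref{obs:scc}.

\emph{Time.} The graph has $O(n\ell)$ edges, so the segments are found in $O(n\ell)$ time. Since $|F|\le\ell$, a visit or a test for diving takes $O(\ell)$ time. We store the open groups as a stack of open resources and a stack of leaders. A merge then costs $O(1)$, and closing costs $O(1)$ per resource. It remains to implement the test for joining and the final test.

Each resource, when visited, is an end of its segment or has a visited neighbour on its segment. By induction, the unvisited part of a segment is always a subpath, and each visit removes one of its ends. Mark the visited resource \emph{left} if it was the left end, and \emph{right} otherwise. The left resources of a segment form a prefix visited from left to right, and its right resources form a suffix visited from right to left. For each segment, keep the open left resources and the open right resources on two stacks, in visiting order. Closing a group removes the most recently visited open resources, so it only pops these stacks. Just before visiting $w$, record the set $Z(w)$ of the tops and bottoms of all these stacks. This takes $O(\ell)$ time.

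Now let $v$ be the top of $D$, let $b$ be the leader of $B_g$, and let $A=B_1\cup\dots\cup B_{g-1}$. Closing a resource also closes all open resources visited after it. As $b$ is still open, $A$ is exactly the set of resources that were open just before the visit of $b$. At that moment $v$ was unvisited, so it lay between the left and the right resources of its segment. Consequently $Z(b)\subseteq A$ contains all sentinels of $(A,v)$. By Lemma~\ref{lem:sentinel}, the test for joining amounts to testing whether $W(v)$ meets $Z(b)$, which takes $O(\ell)$ comparisons.

For the final test, discard the agents with $top(v)\sim_v v$, for whom $S(v)$ is empty. Every other agent has $top(v)\in S(v)$. By Lemma~\ref{lem:sentinel}, she need only compare $v$ with the sentinels of $(K_v,top(v))$, where $K_v$ is her group. To find them, bucket the agents by their peaks. Scan each segment from left to right, with an initially empty table that holds the last member seen of each group. Agent $v$ reads the entry of $K_v$ just after the scan processes $top(v)$, if it does, and also at the end of each scan. Repeat from right to left. This produces all sentinels in $O(n)$ time per segment, so the total time is $O(n\ell)$.

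\emph{Communication.} The agent on top of $D$ announces her move with two bits. If she dives to $w$, she adds the position $j_w\ge1$ of $w$ in $F$, using the prefix code of \citet{elias} with $2\lfloor\log j_w\rfloor+1$ bits. Everyone can then maintain the state. The final test takes one bit per agent. Apart from the positions, at most $7n$ bits are sent.

Put $j_w=1$ if $w$ is visited while $D$ is empty. We bound $\prod_w j_w$ by the volume argument credited in the introduction. Number the $2n$ insertions into and deletions from $F$ chronologically, and let $\alpha_w<\beta_w$ be the two that concern $w$. The resources in front of $w$ at its deletion were inserted between these events, so $j_w\le\beta_w-\alpha_w$.

Choose distinct reals $x_w\in(\alpha_w,\beta_w)$. Each $w\ne r_0$ was inserted after the deletion of some neighbour $u$, and so $x_u<x_w$. Ranking the resources by increasing $x_w$ therefore gives an order single-peaked on $G$. The points of $[0,2n]^n$ that induce a given order have volume $(2n)^n/n!\le(2e)^n$. Hence
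\[
\prod_w j_w\le\prod_w(\beta_w-\alpha_w)\le(2e)^n s .
\]
The total is at most $8n+2n\log(2e)+2\log s\le 2\log s+13n$ bits. This is $O(\log s)$ because $s\ge2^{n-1}$.
\end{proof}

On the line the messages can be shortened. We match the Diver's $4n$ bits while allowing ties, and halve that number in its own setting.

\begin{proposition}\label{prop:line}
On a given path, \CheckPO{} can be solved with fewer than $4n$ bits for single-peaked weak orders, and with fewer than $2n$ bits for single-peaked linear orders.
\end{proposition}

\begin{proof}
Here $|F|\le1$, so no positions are sent. We also drop the final test. Instead, the agent $v$ on top of $D$ \emph{objects} if $S(v)$ contains an open resource. She does not announce this, but from then on she always answers ``dive''. The center returns not PO if it hears ``dive'' while $F$ is empty, and PO if the loop ends.

Until the first objection, the run is that of Algorithm~\ref{algo}, in which every open resource can reach the top of $D$. An objection thus implies that $\pi^0$ is not Pareto-optimal. The objector never leaves $D$, and only finitely many visits, merges and pops are possible, so the center returns not PO. If nobody objects, the loop ends. In that case each $S(v)$ consists of closed resources just before $v$ surfaces, so it misses the component of $v$, and the answer PO is correct.

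A join changes neither $D$, nor $F$, nor the set of open resources. So each agent dives some number $a$ of times, then joins $b$ times, then surfaces, unless the run stops earlier. She can send these answers, piece by piece, as $1^a01^b0$. There are at most $n$ dives, $n-1$ joins and $2n$ zeros in total.

With strict preferences $W(v)=S(v)\cup\{v\}$, so nobody ever joins, and $1^a0$ suffices. A positive run has at most $n-1$ dives and $n$ zeros. A negative run has at most $n$ dives and $n-1$ zeros.
\end{proof}

We now show that no procedure does asymptotically better than the Cave Diver, even if it is designed for one graph and for strict preferences.

\begin{theorem}\label{thm:lower}
Fix any connected graph $G$, and consider \CheckPO{} either for linear orders or for weak orders single-peaked on $G$.
\begin{enumerate}
\item[(i)] Every algorithm, even a randomized one with error probability at most $1/3$, makes $\Omega(n\,\ell(G))$ comparison, peak and rank queries in expectation on some profile. The implied constant is absolute.
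\item[(ii)] The deterministic communication complexity lies between $\log s(G)$ and $\log s(G)+8n$.
\end{enumerate}
\end{theorem}

Part (i) uses the block sensitivity argument of \citet{nisan}.

\begin{lemma}\label{lem:sens}
Let the answer to \CheckPO{} be yes on a profile $L$ and no on profiles $L_1,\dots,L_N$. Suppose that each allowed query distinguishes $L$ from at most two of the $L_j$. Then an algorithm with error probability at most $1/3$ on all these profiles makes at least $N/6$ queries in expectation on $L$.
\end{lemma}

\begin{proof}
With the same random bits, the runs on $L$ and $L_j$ agree until a query distinguishes them. So the run on $L$ makes such a query with probability at least $1/3$. Summing over $j$ counts each query at most twice.
\end{proof}

We mostly apply the lemma to \emph{exchange profiles}. In $L$, all agents share one weak order $\succsim$ and one list. Take disjoint sets $X=\{x_1,\dots,x_h\}$, $M$ and $Y=\{y_1,\dots,y_h\}$ such that $x_t\succsim m\succ y_t$ for all $t$ and all $m\in M$. The profile $L_{m,t}$ is obtained by exchanging $x_t$ and $y_t$ in the preferences and the list of agent $m$. In it, a swap between agents $m$ and $y_t$ is a Pareto improvement. A query distinguishes $L$ from $L_{m,t}$ only if it is put to $m$ and has $x_t$ or $y_t$ as an argument or as its answer in $L$. A query involves at most two resources in this way, so Lemma~\ref{lem:sens} applies with $N=h|M|$.

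\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Suppose first that $\ell<8$. Let all agents in $L$ share a single-peaked linear order, with last resource $z$. For $v\ne z$, obtain $L_v$ by giving agent $v$ a single-peaked linear order with peak $z$. Then $v$ and $z$ gain by swapping, and Lemma~\ref{lem:sens} gives $(n-1)/6=\Omega(n\ell)$ queries.

Now let $\ell\ge8$ and $h=\lfloor\ell/8\rfloor$, and let $T$ be a spanning tree with $\ell$ leaves. A closed walk around $T$ has $2(n-1)$ vertex occurrences. Cut it into four walks with at most $n/2$ occurrences each. One of them has a vertex set $Q$ that contains at least $2h$ leaves of $T$. Divide $2h$ of these leaves into two sets $X$ and $Y$ of size $h$, and put
\[
K=Q\setminus(X\cup Y),\qquad M=\R\setminus Q .
\]
Then $|M|\ge n/2$, both $K$ and $K\cup M$ are connected in $T$, and every vertex of $X\cup Y$ has its neighbour in $K$.

Order $K\cup M$, with $K$ first, so that all prefixes are connected. Insert $X$ just after $K$, and put $Y$ at the end. This linear order is single-peaked on $G$, and it remains so when any $x_t$ and $y_t$ are exchanged. The exchange profiles give $h|M|/6=\Omega(n\ell)$ queries.

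(ii) Consider the $s$ profiles in which all agents share a single-peaked linear order. All have answer yes. Suppose that two of them, with orders $\sigma\ne\tau$, produce the same transcript. Choose $x$ and $y$ with $x$ above $y$ in $\sigma$ and below $y$ in $\tau$. Give $\tau$ to agent $x$ and $\sigma$ to everyone else. This profile produces the same transcript too, yet agents $x$ and $y$ gain by swapping. Hence there are at least $s$ transcripts. They form a prefix-free set, so one has length at least $\log s$.

For the upper bound we change only the encoding of dives, with no claim on the time needed to compute the code. For a nonempty connected set $V$, let $f(V)$ count the orders in which the other resources can be added to $V$ while keeping it connected. If $V\ne\R$ has frontier $F$, then $f(V)=\sum_{w\in F}f(V\cup\{w\})$. By Kraft's inequality, a prefix code names $w\in F$ with at most $1+\log f(V)-\log f(V\cup\{w\})$ bits. Summed over all visits after the first, these bounds telescope to at most $n+\log f(\{r_0\})\le n+\log s$. The other messages take at most $7n$ bits.
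\end{proof}

\section{Checking Pareto-optimality without the axis}\label{sec:hidden}

We now assume only that a suitable line or circle exists.

\begin{theorem}\label{thm:hidden}
For linear orders that are single-peaked on a common unknown path or cycle, \CheckPO{} can be solved deterministically in $O(n)$ time using rank queries.
\end{theorem}

We do not recover the axis. Theorem~\ref{thm:main} needs only condition \eqref{eq:conn}, so it is enough to find some cycle on which the sets $W(v)$ and $S(v)$ are connected. These sets may have total size of order $n^2$, so we cannot read them.

A path can be closed into a cycle, so suppose that the hidden graph is a cycle. Read the list of one agent and rename the resources $1,\dots,n$ in that order. We write $[a,b]$ for an interval of integers. For a colouring $c:[2,n-1]\to\{0,1\}$, let $G_c$ be the cycle that passes through $1$, the resources of colour $0$ in increasing order, $n$, and the resources of colour $1$ in decreasing order. Every set $[1,t]$ is connected in the hidden cycle, so that cycle is $G_{c^*}$ for some colouring $c^*$.

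A \emph{probe} consists of a start $u\in[2,n-1]$, a direction (up or down), a count $q\ge1$, and a constant-time membership test for a set $Y$. The set $Y$ is promised to consist of the first $q$ resources of one colour of $c^*$ that are met from $u$ on, $u$ included, in that direction. This colour is not given. The \emph{window} of the probe is the interval between $u$ and the last of these $q$ resources.

\begin{lemma}\label{lem:probes}
Given $N$ probes, one can compute in $O(n+N)$ time a colouring $c$ that agrees, on each window, either with $c^*$ or with $1-c^*$.
\end{lemma}

\begin{proof}
It suffices to decide whether $c^*(t)=c^*(t+1)$ whenever $t$ and $t+1$ lie in a common window, since any colouring that respects these decisions will do. We treat the upward probes; the downward ones are symmetric.

Bucket the probes by their starts, and sweep $t=2,\dots,n-1$. Keep a pool of probes, each with a counter for the number of elements of its set not yet passed. At step $t$:
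\begin{enumerate}
\item Add the probes that start at $t$.
\item Test $t\in Y$ for each probe of the pool. Decrement the counter on a positive test, and discard the probe if the counter reaches zero.
\item Among the remaining probes with the same test outcome, keep only one with the largest counter.
\end{enumerate}
All tested probes have $t$ in their windows, so two probes with the same outcome have the same colour. The one with the larger counter therefore has a window that extends at least as far. By induction, if any upward window contains both $t$ and $t+1$, then some probe is carried over to step $t+1$. Its window contains both resources, so $c^*(t)=c^*(t+1)$ exactly when its tests at $t$ and $t+1$ agree. At most two probes are carried over at each step, so the sweep takes $O(n+N)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
The sets $S(v)$ and $W(v)$ are prefixes of the list of $v$, and one rank query gives their sizes. Ignore those that are empty or equal to $\R$. Any other set is connected in a cycle exactly when its complement is. If one of our prefixes contains $n$, we therefore replace it by its complement. This is a prefix of the reversed list, which is also single-peaked on $G_{c^*}$.

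We obtain at most $2n$ sets $U$, each a subpath of $G_{c^*}-n$. For each we know the size $m$, and we can test membership with one rank query. We also know an end $z$ of the subpath, namely the last entry of the prefix, since deleting it leaves a shorter prefix. Singletons need no attention, so let $m\ge2$. We build at most one probe for $U$, and show that $U$ is connected in $G_c$ for the colouring $c$ that Lemma~\ref{lem:probes} computes from all these probes.

\emph{Case 1: $1\notin U$.} Then $U$ consists of all resources of one colour in $[\min U,\max U]$, and $z$ is one of these two extremes. Comparing the label $z$ with the first entry of the prefix tells which. Use the probe with start $z$, direction towards the other extreme, count $m$ and $Y=U$. Under $c$, the set $U$ still consists of all resources of one colour in an interval. So it is connected in $G_c$.

\emph{Case 2: $1\in U$.} Then $U$ consists of $1$ and an initial part, in increasing order, of each colour class. As $z$ is an end of $U$, one of these two parts consists precisely of the resources of its colour that are at most $z$. (It is empty if $z=1$.) So the symmetric difference $Y=U\mathbin{\triangle}[1,z]$ lies in the other colour class. There are three possibilities.
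\begin{itemize}
\item If $m=z$, then $U=[1,z]$, which is connected in every $G_c$.
\item If $m>z$, then $U=[1,z]\cup Y$, and $Y$ consists of the first $m-z$ resources of its colour upwards from $z+1$.
\item If $m<z$, then $U=[1,z]\setminus Y$, and $Y$ consists of the first $z-m$ resources of its colour downwards from $z$.
\end{itemize}
The last two descriptions are probes, since membership in $Y$ can be tested in constant time. They remain true with $c$ in place of $c^*$. Hence $U$ consists of $1$ and an initial part of each colour class of $c$, and it is connected in $G_c$.

We have thus found in $O(n)$ time a cycle $G_c$ that satisfies \eqref{eq:conn}. Rank queries simulate comparison and peak queries on linear orders, and $\ell(G_c)=2$. Theorem~\ref{thm:main} finishes the proof.
\end{proof}

With comparison queries as well, the proof also covers weak orders on an unknown path that decrease strictly on each side of a unique peak. In that case indifference classes have at most two elements, and every way of breaking ties gives a single-peaked list. The sizes of $S(v)$ and $W(v)$ are found by comparing $v$ with its two neighbours in her list. Three other extensions are impossible.

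\begin{proposition}\label{prop:limits}
When the graph is unknown, \CheckPO{} requires $\Omega(n^2)$ queries, even for randomized algorithms with error probability at most $1/3$, in each of these settings:
\begin{enumerate}
\item[(a)] linear orders single-peaked on a path, with comparison and peak queries only;
\item[(b)] weak orders with two indifference classes, single-peaked on a path, with all queries;
\item[(c)] linear orders single-peaked on a tree with three leaves, with all queries.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $n\ge4$. In each case, all lists in the profile $L$ are $1,2,\dots,n$.

(a) For $2\le i<y\le n$, let agent $i$ move $y$ to just above $i$. Then agents $i$ and $y$ gain by swapping. This profile and $L$ are single-peaked on the path that starts at $y$ and continues through the other resources in increasing order. The only queries affected are those that ask agent $i$ to compare $y$ with a resource of smaller label. Such a query determines $i$ and $y$, so Lemma~\ref{lem:sens} applies with $N=\binom{n-1}{2}$.

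For (b) and (c), divide $2,\dots,n$ into consecutive blocks $X,M,Y$ with $|X|=|Y|=\lfloor n/4\rfloor$, and use the exchange profiles. There are $\Omega(n^2)$ of them, so it remains to check the promise.

(b) Let the common weak order have $Y$ as its lower class and $\R\setminus Y$ as its upper class. Both $L$ and $L_{m,t}$ are single-peaked on a path that passes through $x_t$, the rest of the upper class, $y_t$, and the rest of $Y$.

(c) Let the common order be strict. Join the resources other than $x_t$ and $y_t$ into a path in increasing order, and attach $x_t$ and $y_t$ to resource $1$. Both $L$ and $L_{m,t}$ are single-peaked on this tree, which has three leaves.
\end{proof}

\section{Future work}

Our communication lower bound concerns deterministic protocols, and we do not know whether randomization can beat $\Theta(\log s(G))$ on some graphs. For strict preferences on a given line, the exact number of bits remains open between $n-1$ and $2n-1$. Finally, one may ask whether an individually rational and Pareto-optimal allocation can be \emph{computed} in $O(n\,\ell(G))$ time when there are ties.

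\end{document}
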